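# On the Phase Dependence of the Rate-Distortion Function for Sampled Almost Cyclostationary Gaussian Processes: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Dabora and Poor expressed the rate-distortion function (RDF) of an asynchronously sampled, finite-memory, cyclostationary Gaussian process as a phase average of a limit superior in the blocklength. They conjectured that the sampling phase does not matter. We determine how much memory this conclusion tolerates. Consider the asynchronously sampled almost cyclostationary Gaussian sources with variance at most one and correlation magnitude at most $r(\Delta)$ at a lag of $\Delta$ samples. We prove that the RDF is phase-independent for all of them if and only if $\sum_\Delta r(\Delta)^2<\infty$. The same condition decides whether the limit superior is always a limit. Sufficiency contains the conjecture. For necessity, we construct a counterexample under every $r$ that is not square-summable. If $r$ is also nonincreasing, then above any prescribed distortion level one phase can have RDF zero, while a shift by half a sample gives nearly the RDF of white noise. The counterexamples have infinite memory, together with either a lag-dependent period or a discontinuity at lag zero, and we show that infinite memory alone is not enough. Within the original finite-memory model, we determine the worst-case error of reverse water-filling at blocklength $l$, for every $r$ and $l$, up to factors that depend only on the distortion.

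## I. Introduction

The statistics of a modulated signal repeat with its symbol clock, which makes it a continuous-time (CT) wide-sense cyclostationary (WSCS) process. A relay or a recorder samples this signal with a clock of its own before compressing it. When the two clock periods are incommensurate, the sampling is called *asynchronous*, and the samples form a discrete-time (DT) wide-sense almost cyclostationary (WSACS) process. An asynchronous sampler eventually visits every part of the period, so one expects the compression rate to be the same wherever it starts.

Tan, Dabora and Poor [1] characterized the rate-distortion function (RDF) of such samples for Gaussian sources with a continuous autocorrelation and finite memory. Their formula takes the limit superior of a blocklength-$l$ expression and averages it over the sampling phase. In [1, Remark 1] they conjecture that the phase can be fixed. This raises three questions. Can the phase average and the limit superior be removed? For how much memory does this remain possible? How accurate is the expression at a finite blocklength?

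The RDF under synchronous sampling follows from Kipnis, Goldsmith and Eldar [3], and the memoryless asynchronous case was treated in [4]. The sequel [2] allows a bounded processing delay and writes the RDF as a limit superior of synchronous RDFs. It assumes finite memory, diagonal dominance and low distortion, and it supports phase independence numerically. Second-order asymptotics for Gaussian sources with memory appear in [5].

The closest results lie outside information theory. Almost periodic band matrices have a limiting eigenvalue distribution that does not depend on the phase [6], [7]. The finite-memory case of the conjecture is essentially an instance of this fact. On the other hand, subadditive averages over a uniquely ergodic system can have exceptional starting points [9], [10]. We know of no earlier work showing that this can happen to the RDF of a WSACS Gaussian source, or identifying the correlation decay at which it begins.

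**Main Contributions:** We study Gaussian sources of variance at most one whose correlation at a lag of $\Delta$ samples is bounded by an arbitrary envelope $r(\Delta)$.

1. The blocklength-$l$ RDF converges to a phase-independent limit for asynchronous WSACS sources with $\sum r(\Delta)^2<\infty$. It also does so for asynchronously sampled WSCS sources with a continuous autocorrelation and arbitrary memory (Thm. 1). Either case proves the conjecture.
2. Our main result is that square-summability cannot be weakened. Under every envelope with $\sum r(\Delta)^2=\infty$, there is an asynchronous WSACS source whose RDF depends on the phase and whose blocklength-$l$ RDF fails to converge (Thm. 2). For nonincreasing envelopes, the RDF can move from zero to nearly its largest possible value.
3. Within the model of [1], we give upper and lower bounds on the worst-case error at blocklength $l$. They match for every envelope, up to factors depending only on the distortion (Thm. 3).

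The constructions use three borrowed tools: the signing method of Marcus, Spielman and Srivastava [12], [13], the anticommuting matrices of Jordan and Wigner [15], and the stagewise periodic filling that defines Toeplitz sequences [11].

**Organization:** Sec. II gives the background, and Sec. III sets up the problem. Sec. IV states and discusses the results, and Sec. V concludes. The proofs are in the appendices.

## II. Preliminary Background

### A. Notations

Logarithms are natural, so rates are in nats. Matrices are written in sans serif. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\otimes$ is the Kronecker product. A *correlation matrix* is a real positive semidefinite matrix with unit diagonal.

We take the sampling interval as the unit of time. In the notation of [1], the period is then $T_c=p+\epsilon$. Throughout, $T_c>1$ is an arbitrary fixed irrational number.

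### B. Cyclostationary and Almost Cyclostationary Sources

A *source* is a real zero-mean Gaussian process $X(t)$, $t\in\mathbb R$, whose autocorrelation $c(t,\lambda)\triangleq\mathbb E\{X(t)X(t+\lambda)\}$ satisfies $c(t,0)\le1$.

**Definition 1 (Standard sources).** A source is *standard* if $c$ is continuous on $\mathbb R^2$, has period $T_c$ in $t$, and vanishes for $|\lambda|>\lambda_c$, for some finite $\lambda_c$ that may depend on the source.

This is the model of [1], with the variance bound scaled to one. The next definition imposes almost periodicity one lag at a time, as in [16] and [1, Def. 3].

**Definition 2 (Asynchronous WSACS sources).** A source is *asynchronous WSACS* if there is an additive group $\Gamma\subset\mathbb R$ with $\Gamma\cap\mathbb Z=\{0\}$ such that, for every $\lambda$, the function $c(\cdot,\lambda)$ is a uniform limit of finite sums $\sum_{\nu\in\Gamma}a_\nu e^{2\pi\mathrm i\nu t}$.

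The condition on $\Gamma$ excludes every resonance between the cyclic frequencies and the sampling rate. If each $c(\cdot,\lambda)$ is continuous and has an integer multiple of $T_c$ as a period, then Def. 2 holds with $\Gamma=T_c^{-1}\mathbb Q$. In particular, it holds for standard sources.

### C. The Rate-Distortion Function of a Gaussian Vector

Let $\mathsf C$ be an $l\times l$ covariance matrix with positive eigenvalues $x_i$. The per-sample RDF of the corresponding Gaussian vector under mean squared error is [17, Sec. 10.3]
$$
R(\mathsf C;D)=\min\Big\{\frac1{2l}\sum_i\ln\frac{x_i}{d_i}:\ 0<d_i\le x_i,\ \frac1l\sum_id_i\le D\Big\}.\tag{1}
$$
For nonsingular $\mathsf C$, this equals the minimum in [1, Thm. 1].

We use the dual form of (1). For $s,x\ge0$, let
$$
f_s(x)\triangleq\begin{cases}sx,&2sx\le1,\\ \frac12\big(1+\ln(2sx)\big),&2sx>1,\end{cases}
\qquad F_s(\mathsf C)\triangleq\operatorname{tr}f_s(\mathsf C).
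$$
For $x>0$ we have $f_s(x)=\min_{0<d\le x}\{\frac12\ln(x/d)+sd\}$, and
$$
R(\mathsf C;D)=\max_{s\ge0}\Big\{\frac1lF_s(\mathsf C)-sD\Big\}.\tag{2}
$$
The maximum is attained at $s=0$ if $lD\ge\operatorname{tr}\mathsf C$. Otherwise it is attained at $s=1/(2\theta)$, where $\theta\ge D$ is the water level. It can therefore be restricted to $s\le1/(2D)$. Since $0\le\partial_sf_s(x)\le x$, the function $F_s(\mathsf C)/l$ is $1$-Lipschitz in $s$ whenever $\operatorname{tr}\mathsf C\le l$.

## III. Problem Formulation and Model

Let $D\in(0,1)$. For a sampling phase $\phi\in\mathbb R$, let $\mathsf C_l^\phi$ be the covariance matrix of $X(\phi),X(\phi+1),\dots,X(\phi+l-1)$. Define
$$
R_l^\phi(D)\triangleq R(\mathsf C_l^\phi;D),\qquad R^\phi(D)\triangleq\limsup_{l\to\infty}R_l^\phi(D).
$$
Then $R^\phi(D)$ is the RDF of the sampled sequence (see Remark 2). For standard sources, [1, Thm. 1] averages $R^\phi(D)$ over $\phi\in[0,T_c)$, and [1, Cor. 1] maximizes it. The conjecture is that $R^\phi(D)=R^0(D)$.

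Taking $d_i=Dx_i$ in (1) shows that every source satisfies
$$
0\le R_l^\phi(D)\le\tfrac12\ln(1/D),
$$
where the upper bound is the RDF of white noise.

Let $h_l(\phi,s)\triangleq F_s(\mathsf C_l^\phi)/l$, and let $\bar h_l(s)$ be its mean value in $\phi$. For a periodic source, this is the average over one period. Define
$$
\bar R_l(D)\triangleq\max_{0\le s\le1/(2D)}\{\bar h_l(s)-sD\}.
$$
This is reverse water-filling at blocklength $l$ with one water level shared by all phases. By (2), it is at most the phase average of $R_l^\phi(D)$.

**Definition 3 (Envelopes).** An *envelope* is any function $r:\{1,2,\dots\}\to[0,1]$. A source *has envelope $r$* if $|c(t,\Delta)|\le r(\Delta)$ for all real $t$ and all integers $\Delta\ge1$.

To each envelope we associate
$$
\sigma_j\triangleq\sum_{\Delta\ge j}r(\Delta)^2\in[0,\infty],\qquad
\eta_l(r)\triangleq\frac1l\sum_{j=1}^l\min\{1,\sigma_j\}.\tag{3}
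$$
If $r$ is square-summable, then $\eta_l(r)\to0$. Otherwise $\eta_l(r)=1$ for all $l$.

We close this section with an auxiliary result. Its second part is a version of a trace inequality of Laptev and Safarov [8].

**Lemma 1.** Let $\mathsf C$ be a covariance matrix with diagonal entries at most one.

(a) If $\mathsf C'$ is the principal submatrix obtained by deleting $k$ indices, then $F_s(\mathsf C')\le F_s(\mathsf C)\le F_s(\mathsf C')+sk$.

(b) If $\mathsf P$ is the block-diagonal part of $\mathsf C$ for some partition of the indices, then $0\le F_s(\mathsf P)-F_s(\mathsf C)\le s^2\|\mathsf C-\mathsf P\|_F^2$.

*Proof:* See Appendix A. ∎

## IV. Main Theorems and Discussion

We first give two conditions under which the phase average and the limit superior can be removed.

**Theorem 1.** Suppose that a source satisfies one of the following:

(i) $c$ is continuous on $\mathbb R^2$ and has period $T_c$ in $t$;

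(ii) the source is asynchronous WSACS and has a square-summable envelope.

Then for each $D\in(0,1)$ there is a number $R(D)$ such that $R_l^\phi(D)\to R(D)$ uniformly in $\phi$.

*Proof:* See Appendix B. ∎

Standard sources satisfy both conditions. The conjecture therefore holds, and the formulas of [1, Thm. 1] and [1, Cor. 1] agree. The next theorem shows that the envelope condition in (ii) is the best possible, and that neither hypothesis in (i) can be dropped.

**Theorem 2.** Let $r$ be an envelope with $\sum_\Delta r(\Delta)^2=\infty$, and let $\delta\in(0,1)$. Define
$$
\Psi(D)\triangleq\begin{cases}0,&\text{if $r$ is nonincreasing},\\[2pt] \frac12\ln\frac1D-\frac{(1-D)^2}{36},&\text{otherwise}.\end{cases}
$$
There is a unit-variance asynchronous WSACS source with envelope $r$ such that, for all $D\in(\delta,1)$,
$$
R^0(D)\le\Psi(D-\delta),\qquad R^{1/2}(D)\ge\frac12\ln\frac1{D+\delta},\tag{4}
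$$
$$
\liminf_{l\to\infty}R_l^{1/2}(D)\le\Psi(D-\delta).\tag{5}
$$
The source can be chosen to be of either of the following types.

- **Type A:** $c$ is infinitely differentiable, and each of its derivatives is bounded. For every finite $\Lambda$, some integer multiple of $T_c$ is a period of $c(\cdot,\lambda)$ for all $|\lambda|\le\Lambda$.
- **Type B:** $c$ has period $T_c$ in $t$ at every lag, and is infinitely differentiable on $\{\lambda\ne0\}$.

*Proof:* See Appendices C and D. ∎

The same threshold appears, in quantitative form, within the model of [1].

**Theorem 3.** There is an absolute constant $\kappa>0$ such that, for every envelope $r$, every $l\ge1$ and every $D\in(0,1)$,
$$
\kappa(1-D)^2\,\eta_l(r)\ \le\ \sup\big\{\bar R_l(D)-R(D)\big\}\ \le\ \frac{\eta_l(r)}{2D^2},\tag{6}
$$
where the supremum is over all standard sources with envelope $r$.

*Proof:* See Appendix E. ∎

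The lower bound also holds if $\bar R_l(D)$ is replaced by the average or the maximum of $R_l^\phi(D)$ over the phase, since both are at least $\bar R_l(D)$.

**Corollary 1.** For any envelope $r$ and any $D\in(0,1)$, the following are equivalent:

1. $\sum_\Delta r(\Delta)^2<\infty$.
2. $R^\phi(D)$ is independent of $\phi$ for every asynchronous WSACS source with envelope $r$.
3. $\lim_lR_l^\phi(D)$ exists for every such source and every $\phi$.
4. $\bar R_l(D)\to R(D)$ uniformly over the standard sources with envelope $r$.

*Proof:* Statement 1 implies statements 2 and 3 by Thm. 1. If statement 1 fails, apply Thm. 2 with $\delta<D$ so small that $\Psi(D-\delta)<\frac12\ln\frac1{D+\delta}$. Then statements 2 and 3 fail. Statements 1 and 4 are equivalent by (3) and (6), since $\bar R_l(D)\ge R(D)$ by (B.4) below. ∎

### A. Discussion

**Remark 1 (How close the examples are to the model of [1]).** That model assumes a common period, continuity and finite memory. Each example in Thm. 2 gives up finite memory and one of the other two assumptions. By Thm. 1(i), giving up finite memory alone cannot produce a counterexample.

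On any bounded range of lags, the Type A autocorrelation coincides with that of a smooth finite-memory WSCS source with an irrational period. Its phase dependence is not confined to a null set: by (B.1), the functions $\phi\mapsto R_l^\phi(D)$ are equicontinuous, so the gap persists on intervals around $0$ and $1/2$.

The correlations can also be very weak. For example, the envelope $r(\Delta)=10^{-6}\big(\Delta\ln(\Delta+1)\big)^{-1/2}$ allows $R^0(D)=0$ for all $D>\delta$.

**Remark 2 (The information spectrum).** The information density of the reverse water-filling test channel is a sum of at most $l$ independent terms, each of variance at most one. Divided by $l$, it has mean $R_l^\phi(D)$ and variance at most $1/l$. As in [1], it follows from [18, Thm. 5.5.1] and [1, Lemma 1] that $R^\phi(D)$ is achievable. The converse follows from the mutual-information bound and from $R_l^\phi(D+\xi)\ge R_l^\phi(D)-\xi/(2D)$ for $\xi\ge0$, a consequence of (2). Thus $R^\phi(D)$ is the operational RDF for every source considered here.

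The variance bound also shows that the information density rate converges in probability exactly when $R_l^\phi(D)$ converges. In this sense, the information instability that motivates [1] and [2] does not occur in their model. It does occur for the sources of Thm. 2.

**Remark 3 (Rates of convergence).** Suppose that consecutive blocks of length $l$ are encoded and decoded separately, with rates and distortions that may depend on the phase. By (2) and (B.3), the average rate at average distortion $D$ is at least $\bar R_l(D)$. The lower bound in (6) therefore applies to all such schemes.

If the only restriction is a memory of $\tau$ samples, then $\eta_l(r)=\min\{1,\tau/l\}$. If $r(\Delta)=\Delta^{-\beta}$, the worst-case error has the following order:

| Decay exponent | $0<\beta\le\frac12$ | $\frac12<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|---|
| Order of the error | $1$ | $l^{1-2\beta}$ | $(\ln l)/l$ | $1/l$ |

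**Remark 4 (Time variation is needed).** Stationary sources do not give the lower bound in (6) for all envelopes. Let $r(3^k)=k^{-1/2}$ for $k\ge1$, and let $r=0$ elsewhere, so that $\eta_l(r)=1$.

Consider a stationary standard source with this envelope. Integrating the spectrum of its samples against the nonnegative Riesz products $\prod_{k\le n}\big(1-\operatorname{sgn}(c(0,3^k))\cos(3^k\omega)\big)$ gives $\sum_k|c(0,3^k)|\le1$. Hence $\sum_{\Delta\ge j}c(0,\Delta)^2\le\sup_{\Delta\ge j}r(\Delta)$, which tends to zero. Applying the upper bound in (6) with the envelope $|c(0,\cdot)|$ shows that convergence is uniform over these stationary sources.

## V. Conclusion

For asynchronously sampled WSCS Gaussian sources with a continuous autocorrelation, the phase average in [1] can be dropped and the limit superior is a limit, whatever the memory. For the class of asynchronous WSACS sources under a given correlation envelope, these simplifications are valid exactly when the envelope is square-summable. Within the finite-memory model, the same condition decides uniform convergence in the blocklength, and $\eta_l(r)$ gives the order of the worst-case error. We have not optimized the constant $1/36$ in Thm. 2 or the dependence on $D$ in Thm. 3.

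## Appendix A: Proof of Lemma 1

Choose an orthonormal eigenbasis of $\mathsf P$ in which each vector $\mathbf v$ is supported on one block. Then $\mathbf v^T\mathsf P\mathbf v=\mathbf v^T\mathsf C\mathbf v$. If $g$ is concave on an interval containing the spectrum of $\mathsf C$, Jensen's inequality gives $\mathbf v^Tg(\mathsf C)\mathbf v\le g(\mathbf v^T\mathsf C\mathbf v)$. Summing over the basis,
$$
\operatorname{tr}g(\mathsf C)\le\operatorname{tr}g(\mathsf P).\tag{A.1}
$$
The function $f_s$ is continuously differentiable, and $-2s^2\le f_s''\le0$ except at one point. Apply (A.1) to $f_s(x)$ and to $-f_s(x)-s^2x^2$. Since $\operatorname{tr}\mathsf C^2-\operatorname{tr}\mathsf P^2=\|\mathsf C-\mathsf P\|_F^2$, this proves (b).

The first inequality in (a) follows from eigenvalue interlacing, as $f_s$ is nonnegative and nondecreasing. For the second, apply (b) with each deleted index as a separate block, and use $f_s(x)\le s$ for $x\le1$. ∎

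## Appendix B: Proof of Thm. 1

It suffices to show, for each $s\in[0,1/(2D)]$, that $h_l(\phi,s)$ converges uniformly in $\phi$ to a constant $h_\infty(s)$. The Lipschitz bound in $s$ then makes the convergence uniform in $s$ as well. By (2), the theorem follows with
$$
R(D)=\max_{0\le s\le1/(2D)}\{h_\infty(s)-sD\}.
$$

**Case (i).** Let $\mu(\xi)\triangleq\sup_{|t-t'|\le\xi}\mathbb E\{(X(t)-X(t'))^2\}$. Continuity and periodicity give $\mu(\xi)\to0$ as $\xi\to0$.

Write $\mathsf C_l^\phi=V_\phi^*V_\phi$, where $V_\phi$ maps the $i$-th unit vector to $X(\phi+i)\in L^2$. Then $\|V_\phi\|_F^2\le l$ and $\|V_\phi-V_{\phi'}\|_F^2\le l\mu(|\phi-\phi'|)$. Consequently,
$$
\|\mathsf C_l^\phi-\mathsf C_l^{\phi'}\|_1\le2l\sqrt{\mu(|\phi-\phi'|)}.
$$
The $\ell^1$ distance between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference [19, Ch. III]. As $f_s$ is $s$-Lipschitz,
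$$
|h_l(\phi,s)-h_l(\phi',s)|\le2s\sqrt{\mu(|\phi-\phi'|)}.\tag{B.1}
$$

The matrices $\mathsf C_l^\phi$ and $\mathsf C_l^{\phi+1}$ share a principal submatrix of size $l-1$. Lemma 1(a) therefore gives $|h_l(\phi+1,s)-h_l(\phi,s)|\le s/l$. For each $\xi>0$, some set $\{0,1,\dots,K\}$ is $\xi$-dense modulo $T_c$, and so
$$
\sup_\phi|h_l(\phi,s)-h_l(0,s)|\le2s\sqrt{\mu(\xi)}+Ks/l.
$$
Hence $h_l(\phi,s)-\bar h_l(s)\to0$ uniformly in $\phi$. By Lemma 1(b), the sequence $l\bar h_l(s)$ is subadditive. Thus $\bar h_l(s)$ converges, by Fekete's lemma.

**Case (ii).** We first show that every source with envelope $r$ satisfies, for all $n$, $l$ and $\phi$,
$$
0\le\frac1n\sum_{k=0}^{n-1}h_l(\phi+kl,s)-h_{nl}(\phi,s)\le\frac{\eta_l(r)}{2D^2}.\tag{B.2}
$$
Let $\mathsf C=\mathsf C_{nl}^\phi$, and let $\mathsf P$ be its block-diagonal part for $n$ consecutive blocks of length $l$. The first inequality is Lemma 1(b).

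For the second, consider the $j$-th sample from the end of a block. Its squared correlations with all later blocks sum to at most $\sigma_j$. Let $m$ be the number of $j\le l$ with $\sigma_j>1$. Delete the last $m$ samples of each block, obtaining $\mathsf C'$ and $\mathsf P'$. By Lemma 1,
$$
F_s(\mathsf P)\le F_s(\mathsf P')+snm\le F_s(\mathsf C')+snm+2s^2n\sum_{j=m+1}^l\sigma_j.
$$
Since $F_s(\mathsf C')\le F_s(\mathsf C)$ and $\max\{s,2s^2\}\le1/(2D^2)$, this proves (B.2).

Next, approximate $f_s$ uniformly on $[0,l]$ by polynomials. This shows that $h_l(\cdot,s)$ is a uniform limit of trigonometric sums with frequencies in $\Gamma$. For nonzero $\nu\in\Gamma$, the number $l\nu$ is not an integer. Therefore
$$
\frac1n\sum_{k=0}^{n-1}h_l(\phi+kl,s)\to\bar h_l(s)\quad\text{uniformly in }\phi.\tag{B.3}
$$
Combine (B.2) and (B.3), using Lemma 1(a) for lengths that are not multiples of $l$. This gives
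$$
\bar h_l(s)-\frac{\eta_l(r)}{2D^2}\le\liminf_{L\to\infty}\inf_\phi h_L(\phi,s)\le\limsup_{L\to\infty}\sup_\phi h_L(\phi,s)\le\bar h_l(s).\tag{B.4}
$$
These inequalities hold for every envelope of the source. For a square-summable one, $\eta_l(r)\to0$, so the two middle terms are equal. ∎

## Appendix C: Three Construction Lemmas

The first lemma fits a matrix of small norm and large energy under an arbitrary envelope. It adapts the argument of [12] to weighted graphs, with the root bound of Heilmann and Lieb [14]. We use the following published result.

**Fact** ([13, Thms. 3.4 and 4.5]). Let $\mathbf v_1,\dots,\mathbf v_m$ be independent random vectors, each taking finitely many values, and let $\mathsf S=\sum_i\mathbf v_i\mathbf v_i^T$. The polynomial $\mathbb E\det(x\mathsf I-\mathsf S)$ has only real roots. With positive probability, the largest eigenvalue of $\mathsf S$ is at most the largest of these roots.

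**Lemma C.1.** Let $a(\Delta)\ge0$ be supported on $\{1,\dots,L\}$, with $\sum_\Delta a(\Delta)^2\le1$. Let $\gamma(\Delta)\ge0$ be weights, and let $N>L$. There is a symmetric $N\times N$ matrix $\mathsf W$ with zero diagonal and spectrum symmetric about zero, such that $\|\mathsf W\|\le1$, $|\mathsf W_{ij}|\le a(|i-j|)$ for $i\ne j$, and
$$
\sum_{i\ne j}\gamma(|i-j|)\mathsf W_{ij}^2\ge\frac{N-L}8\sum_\Delta\gamma(\Delta)a(\Delta)^2.\tag{C.1}
$$

*Proof:* Split the indices into two classes. Set $b_{ij}=a(|i-j|)/\sqrt8$ if $i$ and $j$ are in different classes, and $b_{ij}=0$ otherwise. A uniformly random split separates each pair with probability $1/2$. Hence some split satisfies (C.1) with $b_{ij}$ in place of $\mathsf W_{ij}$. Fix this split, and note that $\sum_jb_{ij}^2\le1/4$ for every $i$.

Let $\mathsf W_{ij}=\mathsf W_{ji}=\varepsilon_{ij}b_{ij}$, with independent uniform signs $\varepsilon_{ij}$ for $i<j$. Changing the sign of the coordinates in one class conjugates $\mathsf W$ to $-\mathsf W$, so the spectrum is symmetric. It remains to find signs for which the largest eigenvalue is at most one.

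For an index set $S$, let $q_S(x)=\mathbb E\det(x\mathsf I-\mathsf W_S)$, where $\mathsf W_S$ is the principal submatrix and $q_\emptyset=1$. Only permutations made of fixed points and transpositions survive the expectation. Thus, for $i\in S$,
$$
q_S=xq_{S\setminus\{i\}}-\sum_{j\in S\setminus\{i\}}b_{ij}^2\,q_{S\setminus\{i,j\}}.
$$
For $x\ge1$, induction on $|S|$ gives $q_S\ge\frac x2q_{S\setminus\{i\}}>0$, because $x-\frac14\cdot\frac2x\ge\frac x2$. So $\mathbb E\det(x\mathsf I-\mathsf W)$ has no root in $[1,\infty)$.

Let $d=\max_i\sum_jb_{ij}$. Apply the Fact to the vectors $\sqrt{b_{ij}}(\mathbf e_i+\varepsilon_{ij}\mathbf e_j)$, $i<j$, together with the constant vectors $(d-\sum_jb_{ij})^{1/2}\mathbf e_i$. Here $\mathsf S=d\mathsf I+\mathsf W$, so the required signs exist. ∎

The second lemma produces compressible blocks that have no short-range correlation.

**Lemma C.2.** Let $r$ and $\Psi$ be as in Thm. 2. There are correlation matrices $\mathsf B_k$, $k\ge1$, of sizes $N_k$, such that:

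- $|(\mathsf B_k)_{ij}|\le r(|i-j|)$ for $i\ne j$;
- $(\mathsf B_k)_{ij}=0$ for $0<|i-j|<k$;
- $\limsup_kR(\mathsf B_k;D)\le\Psi(D)$ for every $D\in(0,1)$.

*Proof for general $r$:* Choose $0\le a\le r$ supported on some set $\{k,\dots,L\}$, with $\sum a(\Delta)^2=1$. Apply Lemma C.1 with $\gamma\equiv1$ and $N=9L$, and set $\mathsf B_k=\mathsf I+\mathsf W$. Its eigenvalues are $x_i=1+y_i$, where the $y_i\in[-1,1]$ are symmetric about zero and $\sum_iy_i^2\ge N/9$.

In (1), take $d_i=x_i/\big(1+(D^{-1}-1)x_i\big)$. This is a concave function of $x_i$, and the $x_i$ have average one. Hence the average of the $d_i$ is at most $D$. By the symmetry of the $y_i$,
$$
R(\mathsf B_k;D)\le\frac12\ln\frac1D+\frac1{4N}\sum_i\ln\big(1-(1-D)^2y_i^2\big)\le\frac12\ln\frac1D-\frac{(1-D)^2}{36}.
$$

*Proof for nonincreasing $r$:* We first construct a symmetric matrix $\mathsf A$ with zero diagonal such that
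$$
\mathsf A^2=\mathsf I,\qquad|\mathsf A_{ij}|\le r(|i-j|)\quad(i\ne j).\tag{C.2}
$$
We may assume that $r(\Delta)\to0$. Otherwise, replace $r$ by $(\inf r)\Delta^{-1/2}$. Let
$$
\mathsf H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\mathsf J=\frac1{\sqrt2}\begin{bmatrix}-1&1\\1&1\end{bmatrix},\qquad
\mathsf X=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$
Each of these squares to $\mathsf I_2$, and $\mathsf{HJ}=-\mathsf{JH}$. For $1\le j\le n$, define the Jordan–Wigner matrices
$$
\mathsf G_j=\mathsf I_2^{\otimes(n-j)}\otimes\mathsf J\otimes\mathsf H^{\otimes(j-1)}\otimes\mathsf X.
$$
They are symmetric, have zero diagonal, square to $\mathsf I$, and anticommute pairwise. Moreover, $\mathsf G_j$ is block diagonal with blocks of size $2^{j+1}$, and its entries have magnitude at most $2^{-j/2}$.

Put $r_j=r(2^{j+1})$ and $b_j=2^{j/2}(r_j-r_{j+1})\ge0$. Then
$$
2^{j/2}r_j=\sum_{i\ge0}2^{-i/2}b_{j+i}.
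$$
If $(b_j)$ were square-summable, Minkowski's inequality would give $\sum_j2^jr_j^2<\infty$. By Cauchy's condensation test, this contradicts $\sum r(\Delta)^2=\infty$. We can therefore choose $n$ with $b\triangleq(\sum_{j\le n}b_j^2)^{1/2}\ge1$, and set
$$
\mathsf A=b^{-1}\sum_{j\le n}b_j\mathsf G_j.
$$
Anticommutation gives $\mathsf A^2=\mathsf I$. For a lag $\Delta\ge1$, let $j_0$ be the least $j\ge1$ with $2^{j+1}>\Delta$. The entries of $\mathsf A$ at this lag have magnitude at most $\sum_{j\ge j_0}(r_j-r_{j+1})=r_{j_0}\le r(\Delta)$. This proves (C.2).

Since $\mathsf A$ has trace zero, $\mathsf I+\mathsf A$ is a correlation matrix with eigenvalues $0$ and $2$ in equal numbers. We now iterate this construction.

Let $\mathsf B$ be an $M\times M$ correlation matrix whose off-diagonal entries obey the envelope $r$. The envelope $\Delta\mapsto r(2M\Delta)$ is also nonincreasing and not square-summable. Choose $\mathsf A$ for this envelope, and form the correlation matrix $(\mathsf I+\mathsf A)\otimes\mathsf B$. Its diagonal blocks equal $\mathsf B$. An entry in block $(u,v)$, $u\ne v$, has lag less than $2M|u-v|$ and magnitude at most $r(2M|u-v|)$. The new matrix therefore obeys the envelope $r$.

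Starting from the $1\times1$ matrix $[1]$, $k$ such steps give a matrix with a fraction $2^{-k}$ of its eigenvalues equal to $2^k$ and the rest equal to zero. Carry out these $k$ steps for the envelope $\Delta\mapsto r(k\Delta)$, call the result $\mathsf B$, and set $\mathsf B_k=\mathsf B\otimes\mathsf I_k$. The first two properties hold, and
$$
R(\mathsf B_k;D)=2^{-k-1}\ln(1/D)\to0.\qquad∎
$$

The third lemma turns matrices into CT sources. Fix a nonzero, nonnegative smooth function supported in $[-\frac12,\frac12]$, and let $\rho$ be its autocorrelation, normalized so that $\rho(0)=1$. Then $\rho$ is smooth and positive definite, $0\le\rho\le1$, and $\rho(t)=0$ for $|t|\ge1$.

**Lemma C.3.** Let $\mathcal U\subset\mathbb R$ be a countable set of *centers*, with widths $w_u\in(0,\frac14]$ such that the *pulse intervals* $(u-w_u,u+w_u)$ are disjoint. Let $\mathsf M$ be a block-diagonal matrix indexed by $\mathcal U$ whose blocks are finite correlation matrices. Suppose that the centers in each block have equal widths and differ by integers. Put $g_u(t)=\rho((t-u)/w_u)$ and
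$$
K(t,t')=K_0(t,t')+\sum_{u\ne v}\mathsf M_{uv}g_u(t)g_v(t'),\tag{C.3}
$$
where $K_0$ is one of the following:

(A) $K_0(t,t')=\rho((t-t')/w)$, provided that all widths equal $w$;

(B) $K_0(t,t)=1$, and $K_0(t,t')=\sum_ug_u(t)g_u(t')$ for $t\ne t'$.

Then $c(t,\lambda)=K(t,t+\lambda)$ is the autocorrelation of a unit-variance source. For a nonzero integer $\Delta$,
$$
c(t,\Delta)=g_u(t)^2\,\mathsf M_{u,u+\Delta}\tag{C.4}
$$
if $t$ is in the pulse interval of $u$ and $u+\Delta$ is in the block of $u$. In all other cases $c(t,\Delta)=0$.

*Proof:* The kernel $K_0(t,t')-\sum_ug_u(t)g_u(t')$ is positive semidefinite. In case (B), it is diagonal and nonnegative. In case (A), let $Y$ have covariance $K_0$. The variables $Y(u)$ are orthonormal, so the kernel is the covariance of $Y(t)-\sum_ug_u(t)Y(u)$.

Adding the positive semidefinite kernel $\sum_{u,v}\mathsf M_{uv}g_u(t)g_v(t')$ gives $K$. The pulse intervals are disjoint, so $K(t,t)=1$.

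At a nonzero integer lag $\Delta$, the kernel $K_0$ vanishes. A nonzero term of the sum in (C.3) requires $v-u$ to be an integer within $1/2$ of $\Delta$, so $v=u+\Delta$. This gives (C.4). ∎

## Appendix D: Proof of Thm. 2

We cover the sampling times of phase $0$ by copies of $\mathsf B_1$, then by copies of $\mathsf B_2$, and so on. At phase $1/2$, we do this only at every second stage. Each stage is then repeated periodically, and so sparsely that the repetitions meet few sampling times of either phase.

**Step 1: Stages.** Take $\mathsf B_k$ and $N_k$ from Lemma C.2. Choose integers $0=L_0<L_1<\cdots$ such that $N_k$ divides $L_k-L_{k-1}$ and
$$
L_k\ge k(L_{k-1}+N_{k+1}).\tag{D.1}
$$
Let $I_k=\{L_{k-1},\dots,L_k-1\}$. Set $V_k=I_k$ for odd $k$, and $V_k=I_k\cup(I_k+\frac12)$ for even $k$. Divide $I_k$, and also $I_k+\frac12$ when $k$ is even, into *runs* of $N_k$ consecutive points.

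**Step 2: Periods and widths.** Starting from $P_0=T_c$ and $w_0=\frac14$, we choose a period $P_k$ that is a positive integer multiple of $P_{k-1}$, and a width $w_k\le w_{k-1}$. Define the *guard set*
$$
\mathcal G_k=\bigcup_{v\in V_k}\ \bigcup_{m\in\mathbb Z\setminus\{0\}}(v+mP_k-2w_k,\ v+mP_k+2w_k).
$$
We require two properties.

- **(P1)** The points $v+mP_k$, for distinct pairs $(v,m)\in V_k\times\mathbb Z$, are at least $2w_k$ apart.
- **(P2)** For $\phi\in\{0,\frac12\}$ and every $l\ge1$, at most $\delta2^{-k}l$ of the times $\phi,\dots,\phi+l-1$ lie in $\mathcal G_k$.

For Type A, set $w_k=\frac14$ and take $P_k\ge2^k(L_k+1)/\delta$. Then (P1) holds. The guard set lies in the union of the intervals $(mP_k-\frac12,\ mP_k+L_k)$, $m\ne0$. Each interval contains at most $L_k+1$ sampling times of a given phase. Only those with $1\le m<l/P_k$ can contain one of the first $l$ sampling times. This gives (P2).

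For Type B, set $P_k=T_c$ and take an integer $q\ge\max\{L_k,\ 2^k|V_k|/\delta\}$. Since $T_c$ is irrational, we can choose $0<w_k\le w_{k-1}/2$ such that
$$
|n/2-mT_c|\ge4w_k\quad\text{for all integers }|n|\le2q\text{ and }m\ne0.\tag{D.2}
$$
This gives (P1). For (P2), fix $v\in V_k$ and consider the indices $i\ge0$ for which $|\phi+i-v-mT_c|<2w_k$ for some $m\ne0$. By (D.2), $|\phi+i-v|>q$. As $0\le v\le q$, this forces $i\ge q$.

Two distinct such indices $i,i'$ satisfy $|i-i'-(m-m')T_c|<4w_k\le1$. Hence $m\ne m'$, and (D.2) gives $|i-i'|>q$. So at most $l/q$ of these indices are less than $l$. Summing over $v$ gives (P2).

**Step 3: The source.** Call a point of $V_k$ *retained* if it lies in no $\mathcal G_j$ with $j<k$. The centers of stage $k$ are the retained points and their translates by $P_k\mathbb Z$, all with width $w_k$.

The pulse intervals of one stage are disjoint by (P1). Now let $j<k$. A retained point of $V_k$ is at least $2w_j$ from $V_j+P_j(\mathbb Z\setminus\{0\})$, by definition. It is at least $\frac12\ge2w_j$ from $V_j$, since $V_j$ and $V_k$ are disjoint subsets of $\frac12\mathbb Z$. The set $V_j+P_j\mathbb Z$ is invariant under translation by $P_k$. Hence all centers of stage $k$ are at least $2w_j\ge w_j+w_k$ from those of stage $j$, and all pulse intervals are disjoint.

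The retained points of a run form one block of $\mathsf M$, equal to the corresponding principal submatrix of $\mathsf B_k$. Each translate of this set by a multiple of $P_k$ forms a further block with the same matrix. Apply Lemma C.3, with choice (A) for Type A and choice (B) for Type B. By (C.4), the resulting source has envelope $r$.

The contribution of stage $k$ to the sum in (C.3) is smooth and has period $P_k$ in $t$ at each lag. It vanishes for $|\lambda|\le k-\frac12$, because $\mathsf B_k$ has no correlation at nonzero lags below $k$. Thus only finitely many stages contribute to that sum on any bounded range of lags.

- For Type A, $K_0$ is smooth and stationary. The pulses have a common width and disjoint intervals, so each derivative of $c$ is bounded.
- For Type B, the contribution of stage $k$ to $K_0$ off the diagonal is smooth and $T_c$-periodic, and it vanishes for $|\lambda|\ge2w_k$. Since $w_k\to0$, $c$ is smooth on $\{\lambda\ne0\}$. Also $c(t,0)\equiv1$.

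In both cases the stated regularity holds, and Def. 2 is satisfied with $\Gamma=T_c^{-1}\mathbb Q$.

**Step 4: The upper bounds.** Let $D\in(\delta,1)$ and put
$$
D'=D-\delta,\qquad R_k^*=\max\{R(\mathsf B_k;D'),\,R(\mathsf B_{k+1};D')\}.
$$
Let $L_k\le l<L_{k+1}$. Among the times $0,\dots,l-1$, discard those before $L_{k-1}$, those in a final incomplete run, and those that are not retained. By (D.1) and (P2), at most $(\delta+1/k)l$ times are discarded.

The remaining times are the retained points of complete runs of stages $k$ and $k+1$. By (C.4), the samples in such a run of stage $j$ have a principal submatrix of $\mathsf B_j$ as their covariance. By Lemma 1(a) and (2), the value of $F_s$ on this submatrix is at most
$$
F_s(\mathsf B_j)\le N_j(R_k^*+sD').
$$
The complete runs have total length at most $l$. Lemma 1 therefore gives
$$
h_l(0,s)\le R_k^*+sD'+s(\delta+1/k)=R_k^*+sD+s/k.
$$
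By (2), $R_l^0(D)\le R_k^*+1/(2Dk)$. Lemma C.2 now gives the first inequality in (4).

The same argument applies at phase $\frac12$ with $l=L_k$ and $k$ even, where only runs of stage $k$ are used. This proves (5).

**Step 5: The lower bound.** We may assume that $D+\delta<1$, as the bound is otherwise trivial. Let $l=L_k$ with $k$ odd. By (D.1) and (P2), at least $(1-\delta-1/k)l$ of the times in $I_k+\frac12$ lie in no guard set.

These times lie in no pulse interval. Indeed, the translated pulse intervals are contained in the guard sets. The untranslated ones have width at most $\frac14$ and are centered at other points of $\frac12\mathbb Z$. By Lemma C.3, the samples at these times are independent with unit variance. Lemma 1(a) and $f_s(1)\le s$ give
$$
h_l(\tfrac12,s)\ge(1-\delta-1/k)f_s(1)\ge f_s(1)-s(\delta+1/k).
$$
Taking $s=1/(2(D+\delta))$ in (2), we obtain
$$
R_l^{1/2}(D)\ge\frac12\ln\frac1{D+\delta}-\frac sk.
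$$
Letting $k\to\infty$ through the odd integers proves the second inequality in (4). ∎

## Appendix E: Proof of Thm. 3

**Upper bound.** For a standard source with envelope $r$, Appendix B and (B.4) give
$$
0\le\bar h_l(s)-h_\infty(s)\le\frac{\eta_l(r)}{2D^2},\qquad 0\le s\le\frac1{2D}.
$$
The upper bound follows from the expressions for $\bar R_l(D)$ and $R(D)$ as maxima over $s$.

**Lower bound.** By monotone convergence, there is a finite $L\ge1$ such that the envelope $\tilde r$, obtained by setting $r$ to zero beyond $L$, satisfies $\eta_l(\tilde r)\ge\eta_l(r)/2$. Let $\tilde\sigma_j$ be its tail sums, as in (3), and define
$$
a(\Delta)^2=\min\{1,\tilde\sigma_\Delta\}-\min\{1,\tilde\sigma_{\Delta+1}\},\qquad\gamma(\Delta)=\min\{\Delta/l,1\},
$$
with $a\ge0$. Then $a\le\tilde r$ and $\sum a(\Delta)^2\le1$. Moreover,
$$
\sum_\Delta\gamma(\Delta)a(\Delta)^2=\frac1l\sum_{j=1}^l\sum_{\Delta\ge j}a(\Delta)^2=\eta_l(\tilde r).\tag{E.1}
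$$

Let $N\ge\max\{2L,T_c\}$ be the denominator of a continued-fraction convergent of $1/T_c$. For $0<k<N$, the distance from $k/T_c$ to the nearest integer exceeds $1/(2N)$. Hence the points $i+mT_c$, with $0\le i<N$ and $m\in\mathbb Z$, are at least $2w$ apart, where
$$
w=\frac{T_c}{4N}\le\frac14.
$$
Take $\mathsf W$ from Lemma C.1. Apply Lemma C.3(A) to these centers, with one block $\mathsf I+(1-D)\mathsf W$ for each $m$. The resulting source is standard and has envelope $r$.

By (C.4), at each phase the covariance of the two-sided sample sequence is a direct sum of ones and of matrices $\mathsf I+z(1-D)\mathsf W$ with $z\in[0,1]$. Every $\mathsf C_n^\phi$ thus has its spectrum in $[D,2]$. The maximum in (2) is then attained at $s=1/(2D)$ for every phase. It follows that
$$
R_n^\phi(D)=\frac1{2n}\ln\det(\mathsf C_n^\phi/D),
$$
and that $\bar R_l(D)$ is the phase average of $R_l^\phi(D)$.

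Let $\mathsf C=\mathsf C_{nl}^\phi$, and let $\mathsf P$ be its block-diagonal part for consecutive blocks of length $l$. The function $\ln x+x^2/8$ is concave on $[D,2]$, so (A.1) gives
$$
\ln\det\mathsf P-\ln\det\mathsf C\ge\tfrac18\|\mathsf C-\mathsf P\|_F^2.
$$
Divide by $2nl$, average over $\phi$, and let $n\to\infty$. The limiting fraction of pairs $(i,i+\Delta)$ that lie in different blocks is $\gamma(\Delta)$. Using Thm. 1, we obtain
$$
\bar R_l(D)-R(D)\ge\frac18\sum_\Delta\gamma(\Delta)\,\frac1{T_c}\int_0^{T_c}c(t,\Delta)^2\,dt.
$$
Let $\kappa_0=\int\rho(t)^4\,dt>0$. By (C.4),
$$
\frac1{T_c}\int_0^{T_c}c(t,\Delta)^2\,dt=\frac{\kappa_0(1-D)^2}{4N}\sum_i\mathsf W_{i,i+\Delta}^2.
$$
Finally, (C.1), (E.1) and $N-L\ge N/2$ give
$$
\bar R_l(D)-R(D)\ge\frac{\kappa_0(1-D)^2}{64N}\sum_{i\ne j}\gamma(|i-j|)\mathsf W_{ij}^2\ge\frac{\kappa_0}{2048}(1-D)^2\eta_l(r).
$$
This proves (6) with $\kappa=\kappa_0/2048$. ∎
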